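# Adaptive Backtracking Can Be Polynomially Slower Than Regular Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive backtracking shrinks a rejected step-size by a factor that depends on how badly the Armijo condition fails. On smooth convex problems, it is known to preserve the $O(1/k)$ rate of gradient descent when the Armijo constant $c$ is at least $1/2$. We study $c<1/2$, with every search started from the same trial step-size $s\ge1/L$ and a sufficiently small numerical safeguard. Errors are relative to $L\|x_0-x^*\|^2$, and the dimension is unrestricted.

For $1/10\le c<1/2$, we prove that the worst-case error after $k$ iterations is $\Theta(\min(k,sL)^{1-p_*}/k)$. The exponent $p_*<1$ is an explicit function of $c$ alone, about $0.289$ at $c=0.1$. For $c<1/10$, we determine the exponent within 6.2%.

In the worst case over $sL$, regular backtracking with the same parameters is polynomially faster. This holds for all but countably many backtracking factors $\rho$ if $c\ge1/10$, and for all $\rho\le1/10$ if $c<1/10$.

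## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ is convex, has an $L$-Lipschitz gradient and has a minimizer $x^*$. Starting within distance $R$ of $x^*$, gradient descent (GD) iterates
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla F(x_k).$$
The step-size is commonly found by backtracking line search (BLS), which multiplies a trial step-size by a constant $\rho$ until the Armijo condition holds.

Cavalcanti, Lessard and Wilson (2025) introduced adaptive backtracking (ABLS), in which the multiplier depends on the size of the violation. They proved that GD keeps its $O(LR^2/k)$ rate if the Armijo constant satisfies $c\ge1/2$. Their logistic regression experiments with GD, however, use the customary value $c=10^{-4}$ and restart each search from a large trial step-size. We ask how far their guarantee extends to that regime, and find that

> *for $c<1/2$, adapting to the violation can make the worst-case rate polynomially worse than that of regular backtracking.*

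**Contributions.** All results concern $c<1/2$ in unrestricted dimension. They are stated in Section 4 and proved in Appendix A.

- Theorem 1 gives an $O(LR^2k^{-p_*})$ bound for all Armijo step-sizes that are at least a constant times $1/L$, however large they are.
- Theorem 2 shows that ABLS with a small safeguard attains this bound for every $\rho$ when $c\ge1/10$. It also gives the exact dependence on the trial step-size. For $c<1/10$, the two exponents differ by a factor of at most $1.062$.
- Theorem 3 and Corollary 4 separate the two procedures. For $c\ge1/10$, they identify exactly the values of $\rho$ for which BLS is polynomially faster.

## 2 Backtracking and its worst case

### 2.1 Line search: criterion and search procedures

The Armijo (1966) condition is $v(\alpha)\ge1$, where
$$v(\alpha)=\frac{F(x_k)-F(x_k-\alpha g_k)}{c\,\alpha\|g_k\|^2}.$$
We consider *memoryless* searches, which start from $\alpha=s$ at every iteration. While $v(\alpha)<1$, they update
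$$\text{BLS: }\ \alpha\leftarrow\rho\alpha,\qquad\qquad \text{ABLS: }\ \alpha\leftarrow\max\Big(\epsilon,\ \frac{\rho(1-c)}{1-cv(\alpha)}\Big)\alpha .$$
Here $0\le\epsilon<\rho<1$, and $\epsilon$ is a safeguard against numerical error. If $g_k=0$, the method stays at $x_k$.

Throughout, $0<c<1/2$ and $\Lambda:=sL\ge1$. The descent lemma gives $1-cv(\alpha)\le\alpha L/2$. Hence, in both procedures, the trial that follows a rejection is at least $2\rho(1-c)/L$, and
$$\rho/L\le\alpha_k\le\Lambda/L.\tag{1}$$

### 2.2 Worst-case error and the exponent

Let $E_{\rm ad}(k,\Lambda)$ and $E_{\rm reg}(k,\Lambda)$ be the suprema of
$$\frac{F(x_k)-F(x^*)}{LR^2}$$
for ABLS and BLS, over all dimensions and all instances with $sL=\Lambda$. For either procedure, write $E(k)=\sup_{\Lambda\ge1}E(k,\Lambda)$. By scaling, $E(k)$ is the worst case of one fixed algorithm over all instances with $L\ge1/s$.

**Definition 1.** Let $K=(1-c)/c>1$. For $\lambda>1$, let $q=q(\lambda)$ be the unique root in $(0,1)$ of
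$$\lambda q\Big(\frac1{1-q}+\frac1{\lambda-1}\Big)=K.\tag{2}$$
Define
$$\boxed{\ p(\lambda)=\frac{\ln(1/q(\lambda))}{\ln\lambda},\qquad p_*=\min_{\lambda>1}p(\lambda)=p(\lambda_*).\ }$$
Set $\bar\lambda=\lambda_*$ if $c\ge1/10$ and $\bar\lambda=4$ if $c<1/10$. Finally, set $\bar p=p(\bar\lambda)$.

Lemma 1 shows that $\lambda_*$ is unique, that $0<p_*\le\bar p<1$, and that $\bar p\le1.062\,p_*$.

### 2.3 Related work

The closest result is the $O(1/k)$ bound of Cavalcanti et al. (2025) for $c\ge1/2$. The step-size bound (1) is also theirs.

For arbitrary $c$, Burachik et al. (1995) and Kiwiel and Murty (1996) proved convergence of the BLS iterates. Salzo (2017) proved an $o(1/k)$ rate on each fixed function. The quasi-Fejér inequality behind these results gives $E(k,\Lambda)=O(\Lambda/k)$, which says nothing when $k\le\Lambda$. Other analyses replace $R$ by the radius of a sublevel set (see Fox et al., 2025), which $L$ and $R$ do not control. We know of no published matching bounds for $c<1/2$, and of no worst-case separation between ABLS and BLS.

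Published negative examples concern other phenomena: nonsmooth objectives (Asl and Overton, 2020), nonconvergent iterates under exact line search (Bolte and Pauwels, 2022), and poor contraction factors for small $c$ (Orseau and Hutter, 2023). Non-integer exponents also govern the best *predetermined* step-sizes (Altschuler and Parrilo, 2025; Jeong and Hong, 2026), which is a different question.

We borrow three tools. Our example uses smooth convex interpolation (Taylor et al., 2017), realized by a Moreau envelope. It spends a new coordinate on each iteration, as in Nemirovsky and Yudin (1983). Our upper bound uses an iterate as the comparison point in the quasi-Fejér inequality, a device familiar from last-iterate analysis (Shamir and Zhang, 2013).

## 3 Worst-case performance

The table evaluates the bounds of Section 4. An entry $p$ refers to the rate $k^{-p}$ for $E(k)$, so larger is better. The ABLS column holds for every $\rho$, provided $\epsilon\le\rho/(4\bar\lambda)$. Values are rounded.

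| $c$ | $\bar\lambda$ | ABLS | BLS, $\rho=0.1$ | BLS, $\rho=0.01$ |
|---|---|---|---|---|
| $10^{-4}$ | $4$ | between $0.000271$ and $0.000289$ | $\ge0.000434$ | $\ge0.00216$ |
| $0.1$ | $3.7$ | $0.289$ | $\ge0.324$ | $\ge0.541$ |
| $0.25$ | $7.3$ | $0.660$ | $>p_*$ | $\ge0.767$ |
| $0.4$ | $23$ | $0.903$ | $>p_*$ | $\ge0.915$ |

**Case study.** Cavalcanti et al. use $c=10^{-4}$ and $\epsilon=0.01$, and compare ABLS at $\rho=0.3$ with BLS at several factors, including $0.2$. With these $c$ and $\epsilon$, the ABLS exponent is below $2.89\cdot10^{-4}$ for both $\rho=0.2$ and $\rho=0.3$. The BLS exponent at $\rho=0.2$ is above $3.10\cdot10^{-4}$, by Theorem 3(c) with $\lambda=5$.

## 4 Motivation and theoretical results

### 4.1 Why the violation can mislead

Write $\Delta_k=F(x_k)-F(x^*)$ and $\delta_k=\Delta_k-\Delta_{k+1}$. Convexity and the Armijo condition give
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\alpha_k(\delta_k/c-2\Delta_k).$$
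The last term can be positive only if $c<1/2$. In that case a step may lower the objective while moving away from $x^*$.

Our example repeats such a step $n$ times. Roughly, each repetition multiplies the step-size by $\lambda$, the gap by $q$ and the squared distance by $\lambda q>1$. Halving the remaining gap $q^n$ then takes about $\lambda^n$ short steps. This is the origin of $p(\lambda)$.

The worst trajectory therefore needs step-sizes that grow by the specific ratio $\lambda_*$. BLS can only produce ratios that are powers of $\rho$, and this restriction protects it. ABLS reads function values at rejected points, and we can choose those values to steer it onto the worst trajectory.

### 4.2 Theoretical results

Unless stated otherwise, $C$ denotes a positive constant that depends only on $c$ and $\rho$. All bounds hold for every $k\ge1$ and $\Lambda\ge1$.

**Theorem 1 (all Armijo steps).** *Let $0<c<1/2$ and $\mu>0$. Suppose every step of GD satisfies the Armijo condition and $\mu/L\le\alpha_j\le\Lambda/L$. Then*
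$$F(x_k)-F(x^*)\le C(c,\mu)\,LR^2\,\frac{\min(k,\Lambda)^{1-p_*}}{k}.$$

**Theorem 2 (adaptive backtracking).** *Let $0<c<1/2$, $0<\rho<1$ and $0\le\epsilon\le\rho/(4\bar\lambda)$. Then*
$$\frac{\min(k,\Lambda)^{1-\bar p}}{Ck}\le E_{\rm ad}(k,\Lambda)\le C\,\frac{\min(k,\Lambda)^{1-p_*}}{k}.$$
*If $c\ge1/10$, the bounds match and $E_{\rm ad}(k)=\Theta(k^{-p_*})$.*

Call $\rho$ *resonant* if $\lambda_*$ is an integer power of $1/\rho$. For each $c$, only countably many $\rho$ are resonant.

**Theorem 3 (regular backtracking).** *Let $0<c<1/2$ and $0<\rho<1$.*

*(a) If $\rho$ is not resonant, then $E_{\rm reg}(k)\le Ck^{-p_*-\kappa}$ for some $\kappa=\kappa(c,\rho)>0$.*

*(b) If $\rho$ is resonant and $c\ge1/10$, then $E_{\rm reg}(k,\Lambda)=\Theta(\min(k,\Lambda)^{1-p_*}/k)$.*

*(c) If $1<\lambda\le1/\rho$ and $(1+\lambda/K)^{1+K/\lambda}\le\lambda$, then*
$$E_{\rm reg}(k)\le C(c,\rho,\lambda)\,k^{-\ln(1+\lambda/K)/\ln\lambda}.$$

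**Corollary 4 (separation).** *Let $0\le\epsilon\le\rho/(4\bar\lambda)$.*

*(a) If $1/10\le c<1/2$, then $E_{\rm ad}(k)/E_{\rm reg}(k)$ grows at least as a positive power of $k$ if and only if $\rho$ is not resonant.*

*(b) If $c<1/10$, such growth holds for every $\rho\le1/10$.*

*(c) For every $c<1/2$, the exponent guaranteed for BLS tends to $1$ as $\rho\to0$, while that of ABLS is at most $\bar p<1$.*

## 5 Future work: extensions and limitations

### 5.1 Extensions

The steps in our example satisfy $\delta_j=c\alpha_j\|g_j\|^2$, so convexity gives $\langle g_{j+1},g_j\rangle\le c\|g_j\|^2$. They therefore satisfy the Goldstein conditions with constant $c$, and the weak Wolfe conditions with any curvature constant in $(c,1)$. Both criteria force $\alpha_j=\Omega(1/L)$. Hence, for $1/10\le c<1/2$, the worst case over all step-sizes that either criterion allows is also $\Theta(k^{-p_*})$. The rates of specific bracketing procedures remain open.

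### 5.2 Limitations

We do not determine the exact ABLS exponent for $c<1/10$, or the exact BLS exponent for nonresonant $\rho$.

The hard function depends on $k$ and on the algorithm's parameters, has dimension $O(k)$, and satisfies the Armijo condition with equality. The constants are not optimized. Our results limit what can be guaranteed for ABLS, and are consistent with its reported gains on real datasets.

## Appendix A. The example and the proofs

### A.1 The exponent

For $\xi,\zeta>0$, define
$$\varphi(\xi,\zeta)=\ln K-\ln\Big(\frac1{1-e^{-\xi}}+\frac1{e^\zeta-1}\Big).$$

**Lemma 1.**

*(i) The conditions $p(\lambda)<1$, $\lambda q>1$ and $\lambda>1/(1-2c)$ are equivalent. The function $p$ has a unique minimizer $\lambda_*$, and $0<p_*<1$.*

*(ii) There are $a,b>0$ with $p_*=(1-a)/(1+b)$ and $\varphi(\xi,\zeta)\le b\xi+a\zeta$. Equality holds only at $(\xi_*,\zeta_*)=(\ln(1/q(\lambda_*)),\ln\lambda_*)$.*

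*(iii) We have $\bar p\le1.062\,p_*$. Moreover, $\lambda=\bar\lambda$ and $q=q(\bar\lambda)$ satisfy*
$$\lambda\ge3,\qquad\lambda q>1,\qquad(\lambda-1-q)\big(\sqrt{\lambda/q}-1\big)\ge2.\tag{3}$$

*Proof.* (i) The left side of (2) increases in $q$ and equals $(\lambda+1)/(\lambda-1)$ at $q=1/\lambda$. This value is below $K$ exactly when $\lambda>1/(1-2c)$, which gives the equivalences. Since $\lambda q\le K$, we have $p(\lambda)\to1$ as $\lambda\to\infty$. So the minimum exists and lies in $(0,1)$.

Next,
$$\varphi=\ln K-\ln\Big(\sum_{i\ge0}e^{-i\xi}+\sum_{i\ge1}e^{-i\zeta}\Big).$$
The Hessian of $-\varphi$ is the covariance matrix of a distribution whose support is not collinear. Thus $\varphi$ is strictly concave. Both of its partial derivatives are positive.

With $\xi=\ln(1/q)$ and $\zeta=\ln\lambda$, equation (2) reads $\psi:=\varphi+\xi-\zeta=0$. Since $\psi$ is strictly concave and increasing in $\xi$, the solution $\xi(\zeta)$ is strictly convex. Hence $\zeta\xi'-\xi$ is strictly increasing. It has the sign of the derivative of $p=\xi/\zeta$, so the minimizer is unique.

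(ii) Let $(b,a)=\nabla\varphi(\xi_*,\zeta_*)$. At the minimizer $\xi'=p_*$, so differentiating $\psi=0$ gives $(1+b)p_*=1-a$. Therefore $\varphi(\xi_*,\zeta_*)=\zeta_*-\xi_*=b\xi_*+a\zeta_*$. So $b\xi+a\zeta$ is the tangent plane, and strict concavity gives the claim.

(iii) Along the curve $\psi=0$, we have $\zeta\xi'-\xi=-S/\psi_\xi$, where
$$S=\xi\psi_\xi+\zeta\psi_\zeta=\frac{\xi}{1-q}+\frac{1-q}{\lambda-q}\Big(\frac{\lambda\zeta}{\lambda-1}-\frac{\xi}{e^\xi-1}\Big)-\zeta.$$
Thus $S>0$ for $\lambda<\lambda_*$ and $S<0$ for $\lambda>\lambda_*$. For fixed $\lambda$, the first two fractions decrease in $q$. The fraction $\xi/(e^\xi-1)$ increases in $q$ and is below $1$.

Suppose $c\ge1/10$, so $K\le9$. At $\lambda=3.5$, equation (2) gives $q<0.7$, and so $S>1.18+0.1\cdot0.75-1.253>0$. Hence $\lambda_*>3.5$ and $q(\lambda_*)\le K/(K+\lambda_*)\le0.72$. The product in (3) is then at least $1.78\cdot1.2>2$.

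Suppose $c<1/10$. Then (3) holds at $\lambda=4$, because $q<1$ and $4>1/(1-2c)$. There (2) gives $q>2/3$, and so $S<1.22+0.1(1.85-0.8)-1.38<0$. Hence $\lambda_*<4$. Now rewrite (2) as
$$\frac\xi\lambda\Big(K-\frac{q\lambda}{\lambda-1}\Big)=\frac{\xi}{e^\xi-1}.$$
For $\lambda\ge\lambda_*$, $\xi$ increases with $\lambda$. So the right side decreases while the positive bracket increases, and $\xi/\lambda$ decreases. This gives
$$p(4)\le\frac4{\ln4}\cdot\frac{\ln\lambda_*}{\lambda_*}\,p_*\le\frac{4}{e\ln4}\,p_*<1.062\,p_*.\qquad\square$$

### A.2 The example

In this subsection, $\lambda=\bar\lambda$ and $q=q(\bar\lambda)$. We prescribe a trajectory, interpolate it, and then make the line search follow it.

#### A.2.1 The trajectory

Let $n_0\ge1$ be the least integer with $Kq^{n_0}\le1$, and let $n\ge n_0$. Choose vectors $u_0,\dots,u_n$ with
$$\|u_j\|^2=\frac{\lambda-1-q}{\lambda-1}(\lambda q)^j,\qquad\langle u_i,u_j\rangle=-\frac{\lambda^iq^j}{\lambda-1}\quad(i<j).$$
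To see that they exist, multiply entry $(i,j)$ by $(\lambda-1)(\lambda q)^{-(i+j)/2}$. The resulting matrix has diagonal $\lambda-1-q$ and off-diagonal entries $-(q/\lambda)^{|i-j|/2}$. By (3) it is diagonally dominant, hence positive semidefinite.

For $j<n$, let $w_j=\lambda^{-j}(u_j-u_{j+1})$. Direct computation gives
$$\langle w_j,u_l\rangle=q^l\ \text{ if }l=j\text{ or }l\ge j+2,\qquad\langle w_j,u_l\rangle<0\ \text{ otherwise}.\tag{4}$$
Using $\lambda q>1$ for the inequality and (2) for the last identity, we also have
$$-\langle w_j,u_{j+1}\rangle=q^{j+1}\frac{1+\lambda(\lambda-1-q)}{\lambda-1}\le\lambda q^{j+1},\qquad c\lambda^j\|w_j\|^2=(1-q)q^j.\tag{5}$$

Put $\eta_n=q^n/\|u_n\|^2$, which lies in $[\lambda^{-n},2\lambda^{-n}]$. Take an integer $N\ge1$ and a number $\eta$ such that
$$0<\eta\le\eta_n,\qquad N\eta\le\tfrac12,\qquad\text{and either }\eta=\eta_n\text{ or }s\eta\le\tfrac14.\tag{6}$$
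Set
$$T=n+N,\qquad D=\eta\|u_n\|^2\le q^n,\qquad\sigma^2=K\eta D/2\le\lambda^{-n}.$$

Let $e_0,\dots,e_T$ be orthonormal and orthogonal to all $u_j$. The trajectory has two phases:
$$\begin{aligned}x_j&=u_j+\sigma_je_j,&\sigma_j&=1,&\alpha_j&=\lambda^j&&(0\le j<n),\\x_j&=t_ju_n+\sigma_je_j,&\sigma_j&=\sigma,&\alpha_j&=1&&(n\le j\le T),\end{aligned}$$
where $t_j=1-(j-n)\eta\ge1/2$. For $j<T$, prescribe gradients and values by
$$g_j=\frac{x_j-x_{j+1}}{\alpha_j},\qquad f_j-f_{j+1}=\delta_j:=c\alpha_j\|g_j\|^2,\qquad f_n=q^n.$$
Add an index $*$, ordered after all others, with $x_*=g_*=0$, $t_*=0$ and $f_*=q^n-D$. By (5) and the choice of $\sigma$,
$$\begin{aligned}\delta_j&=(1-q)q^j+c\lambda^{-j}(1+\sigma_{j+1}^2)&&(j<n),\\ \delta_j&=\eta D,\qquad f_j=f_*+t_jD&&(j\ge n).\end{aligned}\tag{7}$$
In both phases, $\delta_j\le2\sigma_j^2$.

#### A.2.2 Interpolation

**Lemma 2.** *There are a constant $\ell=\ell(c)$ and a convex function $F_0$ with $\ell$-Lipschitz gradient such that $F_0(x_j)=f_j$ and $\nabla F_0(x_j)=g_j$ for all $j\in I=\{0,\dots,T-1,*\}$. Moreover,*
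$$F_0(x_j-\alpha g_j)\le f_j+\sqrt2\,\lambda\,\alpha\|g_j\|^2\qquad(j<T,\ 0<\alpha\le s).\tag{8}$$

*Proof.* Let $\gamma_j=\sigma_j^2/\alpha_j$ and $\gamma_*=0$. This sequence is nonincreasing, and $\|g_j\|^2\le2\gamma_j/c$. Let $\nu=\min\{c,\,1-2c\lambda/(\lambda-1)\}$, which is positive by Lemma 1(i). We claim that for distinct $i,j\in I$,
$$B_{ij}:=f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\nu\gamma_{\min(i,j)}.$$
There are four cases. In each, inequalities between indices treat $*$ as the last index.

1. *$i<n$ and $j>i$.* Here $\langle g_i,x_i\rangle=q^i+\lambda^{-i}$, and (7) gives $q^i\le f_i\le q^i+2c\lambda^{1-i}/(\lambda-1)$. So $\langle g_i,x_i\rangle-f_i\ge\nu\lambda^{-i}$, and it remains to show $\langle g_i,x_j\rangle\le f_j$. By (4), this inner product is at most $q^j\le f_j$ if $j<n$. Otherwise it is at most $t_jq^n\le q^n-(1-t_j)D=f_j$.
2. *$n\le i<T$ and $j\ge n$.* Here $\langle g_i,x_i-x_j\rangle\ge(t_i-t_j)D+\sigma^2$, so $B_{ij}\ge\sigma^2$.
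3. *$i=*$ and $n\le j<T$.* Here $B_{ij}=t_jD\ge\eta D=2\sigma^2/K\ge c\sigma^2$.
4. *$j<n$ and $i>j$.* Cases 1 and 2 give $B_{i*}\ge0$, that is, $f_i-\langle g_i,x_i\rangle\le f_*$. This is trivial for $i=*$. Also $\langle g_i,x_j\rangle\le0$. So $B_{ij}\ge f_j-f_*\ge\delta_j\ge c\lambda^{-j}$.

Take $\ell=8/(c\nu)$. Since $\|g_i-g_j\|^2\le8\gamma_{\min(i,j)}/c$, we obtain
$$Q_{ij}:=B_{ij}-\frac{\|g_i-g_j\|^2}{2\ell}\ge\frac{B_{ij}}2\ge0.$$
Define
$$H(y)=\max_{i\in I}\Big\{f_i+\langle g_i,y-x_i\rangle+\frac{\|g_i\|^2}{2\ell}\Big\},\qquad F_0(x)=\min_y\Big\{H(y)+\frac\ell2\|x-y\|^2\Big\}.$$
As a Moreau envelope, $F_0$ is convex with $\ell$-Lipschitz gradient $\ell(x-y)$, where $y$ is the minimizer.

At $y_j=x_j-g_j/\ell$, piece $i$ of $H$ equals $f_j-\|g_j\|^2/(2\ell)-Q_{ij}$. So piece $j$ is active, $g_j\in\partial H(y_j)$, and $y_j$ is the minimizer for $x=x_j$. This gives the prescribed values and gradients.

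To prove (8), choose $y=y_j-\alpha g_j$, which yields
$$F_0(x_j-\alpha g_j)\le f_j+\max_i\{-Q_{ij}-\alpha\langle g_i,g_j\rangle\}.$$
By (4), $\langle g_i,g_j\rangle$ can be negative only in the following three situations.

*Both indices are at least $n$.* The two gradients have equal norms, so Cauchy–Schwarz suffices.

*The indices are $l$ and $l+1<n$.* By (7), $\delta_{l+1}\le\delta_l\le2\lambda\delta_{l+1}$. Hence $1\le\|g_l\|/\|g_{l+1}\|\le\sqrt2\lambda$, and Cauchy–Schwarz again suffices.

*The indices are $n-1$ and $l\ge n$.* Put $\Pi=-\langle w_{n-1},u_n\rangle\in(0,\lambda q^n]$. Then
$$-\langle g_{n-1},g_l\rangle\le\eta\Pi+\sigma^2\lambda^{1-n}.$$
If $j=n-1$, this is at most $3\lambda^{1-n}q^n\le3\|g_{n-1}\|^2$, since (4) gives $\lambda^{n-1}\|w_{n-1}\|^2\ge q^{n-1}$.

If $j=l$, the second term is at most $\|g_l\|^2/2$. For the first term, use the alternatives in (6). When $\eta=\eta_n$, we have $D=q^n$, so $\eta\Pi\le c\lambda\|g_l\|^2$. When $s\eta\le1/4$, the computation in Case 1 gives $B_{n-1,l}\ge t_l\Pi\ge\Pi/2$, so $\alpha\eta\Pi\le\Pi/4\le Q_{n-1,l}$. Each of these bounds implies (8). $\square$

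#### A.2.3 Steering the search

Let $\theta_{\max}=32\lambda/c$. For $\theta_j\in[0,\theta_{\max}]$, define
$$F(x)=F_0(x)+\frac12\sum_{j=0}^{T-2}\theta_j\big(-\langle e_j,x\rangle\big)_+^2 .$$
This function is convex. Since the $e_j$ are orthonormal, its gradient is Lipschitz with constant $L_0=\ell+\theta_{\max}$. The added terms and their gradients vanish at every $x_j$ and at $0$. So $F$ interpolates the same data, and $0$ is a minimizer.

**Lemma 3.** *There is $M=M(c,\rho)\ge1$ with the following property. If $s\ge M\lambda^n$ and $\epsilon\le\rho/(4\lambda)$, then for some choice of the $\theta_j$, GD with ABLS generates $x_0,\dots,x_{T-1}$. The same holds for BLS if, in addition, $\lambda$ and $s$ are integer powers of $1/\rho$.*

*Proof.* Fix $j\le T-2$. On the ray $x_j-\alpha g_j$, $\alpha\ge0$, the only added term that can be nonzero is
$$\tfrac12\theta_j\sigma_j^2(\alpha/\alpha_j-1)_+^2.\tag{9}$$
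Each $\theta_j$ can therefore be chosen separately.

The convex function $\alpha\mapsto F(x_j-\alpha g_j)-f_j+c\alpha\|g_j\|^2$ vanishes at $0$ and at $\alpha_j$, and has negative slope at $0$. So a trial is accepted exactly when it is at most $\alpha_j$. For BLS, $\alpha_j$ is one of the trials, and we are done.

For ABLS, let $J(\theta_j)$ be the number of rejected trials. Put
$$\rho_1=\frac{\rho(1-c)}{2\lambda}>\rho_2=\frac{\rho}{4\lambda}\ge\epsilon.$$
If $\theta_j=0$, then (8) gives $1-cv(\alpha)\le1+\sqrt2\lambda\le2\lambda$. Every multiplier is then at least $\rho_1$, so
$$J(0)\ge\frac{\ln(s/\alpha_j)}{\ln(1/\rho_1)}.$$
If $\theta_j=\theta_{\max}$ and $\alpha\ge2\alpha_j$, then (9) and $\sigma_j^2\ge c\alpha_j\|g_j\|^2/2$ give $1-cv(\alpha)\ge c\theta_{\max}/8=4\lambda$. The multiplier is then at most $\rho_2$. It never exceeds $\rho$, so
$$J(\theta_{\max})\le\frac{\ln(s/\alpha_j)}{\ln(1/\rho_2)}+\frac{\ln2}{\ln(1/\rho)}+2.$$
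Since $s/\alpha_j\ge M$, a large enough $M$ ensures $J(0)>J(\theta_{\max})$.

As long as the preceding trials are rejected, each trial depends continuously on $\theta_j$. If no value of $\theta_j$ produced a trial equal to $\alpha_j$, then $J$ would be locally constant, hence constant, on $[0,\theta_{\max}]$. So some value produces the trial $\alpha_j$, and ABLS returns it. $\square$

#### A.2.4 The lower bounds in Theorems 2 and 3(b)

Given $k$ and $\Lambda$, choose $L\in[L_0,L_0/\rho)$ such that $s=\Lambda/L$ is an integer power of $1/\rho$. Put $N=k+1$, and let $n_1\ge n_0$ be the least integer with $\lambda^{n_1}\ge4N$. Then $\lambda^{n_1}\le Ck$.

Whenever (6) holds and Lemma 3 applies, we have $\|x_0\|^2\le2$ and $F(x_k)-f_*\ge D/2$. Thus $E(k,\Lambda)\ge D/C$. Recall that $q=\lambda^{-\bar p}$.

- If $s\ge M\lambda^{n_1}$, take $n=n_1$ and $\eta=\eta_n$. Then (6) holds and $D=q^n\ge k^{-\bar p}/C$.
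- If $M\lambda^{n_0}\le s<M\lambda^{n_1}$, take the largest $n$ with $M\lambda^n\le s$, and take $\eta=1/(4M\lambda^{n_1})$. Then (6) holds and $D\ge\eta\lambda^{n(1-\bar p)}/2\ge\Lambda^{1-\bar p}/(Ck)$.
- If $s<M\lambda^{n_0}$, then $\Lambda\le C$. Use instead $F(x)=x^2/(4k\Lambda)$ with $L=1$, $s=\Lambda$ and $x_0=1$. All steps are at most $\Lambda$, so $x_k\ge(1-\frac1{2k})^k\ge\frac12$ and $F(x_k)\ge1/(16k\Lambda)$.

In each case, $E(k,\Lambda)\ge\min(k,\Lambda)^{1-\bar p}/(Ck)$. $\square$

### A.3 Convergence results

Now let $x_j$ be any GD trajectory with Armijo steps. Normalize $L=R=1$ and $x^*=0$, so that $\Delta_0\le1/2$. We may assume $\Delta_k>0$, and then $\delta_j>0$ for all $j<k$. Define
$$A_j=\sum_{i<j}\alpha_i,\qquad h_j=\alpha_j\Delta_j+A_j\delta_j,$$
$$U_j=1+\sum_{i<j}(K\alpha_i\delta_i-h_i)_+,\qquad V_j=\big(\sqrt{U_j}+K\big)^2.$$

#### A.3.1 A Lyapunov function for Armijo steps

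**Lemma 4.**

*(i) $\|x_j\|^2+A_j\Delta_j\le U_j\le V_j$.*

*(ii) $h_j\le U_j+\sqrt{U_{j+1}}$.*

*(iii) If $i<j$, $1\le\Gamma\le K$ and $U_j-U_i\le(\Gamma-1)h_i$, then $V_j\le\Gamma V_i$.*

*Proof.* For every $y$, convexity and the Armijo condition give
$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2-2\alpha_i(F(x_i)-F(y))+(K+1)\alpha_i\delta_i.\tag{10}$$
Let $P_j=1+\sum_{i<j}\alpha_i((K+1)\delta_i-2\Delta_i)$. Taking $y=0$ gives $\|x_j\|^2\le P_j$. Since $A_{i+1}\Delta_{i+1}-A_i\Delta_i=\alpha_i\Delta_i-\alpha_i\delta_i-A_i\delta_i$, we have
$$P_j+A_j\Delta_j=1+\sum_{i<j}(K\alpha_i\delta_i-h_i)\le U_j.$$
This proves (i).

For (ii), sum (10) over $i<j$ with $y=x_{j+1}$:
$$\|x_j-x_{j+1}\|^2\le\|x_0-x_{j+1}\|^2+P_j-1+2A_j\Delta_{j+1}.$$
Convexity also gives
$$\|x_{j+1}\|^2\le P_j-2\alpha_j\Delta_j+\|x_j-x_{j+1}\|^2.$$
Add these inequalities and use $\|x_0-x_{j+1}\|\le1+\|x_{j+1}\|$. The result is
$$\alpha_j\Delta_j\le P_j+A_j\Delta_{j+1}+\|x_{j+1}\|.$$
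Adding $A_j\delta_j$ to both sides proves (ii).

For (iii), put $t=\sqrt{U_i}\ge1$ and $t'=\sqrt{U_j}\ge t$. By (ii),
$$t'^2-t^2\le(\Gamma-1)(t^2+t').$$
The right side is at most $(\Gamma-1)t(t+t')$, so $t'\le\Gamma t\le Kt$. Substituting this back gives $t'^2-t^2\le(\Gamma-1)t(t+K)$. Therefore
$$V_j-V_i=(t'^2-t^2)\Big(1+\frac{2K}{t+t'}\Big)\le(\Gamma-1)(t+K)^2.\qquad\square$$

#### A.3.2 Proof of Theorem 1

Here constants depend on $c$ and $\mu$. For $1\le j<k$, put
$$\xi_j=\ln(\Delta_j/\Delta_{j+1}),\qquad\zeta_j=\ln(A_{j+1}/A_j).$$
Then
$$\frac{K\alpha_j\delta_j}{h_j}=\frac{K}{\Delta_j/\delta_j+A_j/\alpha_j}=e^{\varphi(\xi_j,\zeta_j)}\le K.$$
Apply Lemma 4(iii) to each step, with $\Gamma=K$ for step $0$. This gives
$$\ln V_k\le C+\sum_{j=1}^{k-1}\varphi(\xi_j,\zeta_j)_+.\tag{11}$$
By Lemma 1(ii), the sum is at most $b\ln(\Delta_1/\Delta_k)+a\ln(A_k/A_1)$. Since $\Delta_1\le1$ and $A_1\ge\mu$,
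$$A_k\Delta_k\le V_k\le CA_k^a\Delta_k^{-b}.$$
As $p_*=(1-a)/(1+b)$, it follows that
$$\Delta_k\le CA_k^{-p_*}\le Ck^{-p_*},\qquad V_k\le C\Delta_k^{1-1/p_*}.$$
The last bound holds at every earlier index too, including $0$.

It remains to bound the dependence on $\Lambda$. From $c\alpha_j\|g_j\|^2\le\Delta_j\le\|g_j\|\|x_j\|$, we get
$$\alpha_j\le\frac{\|x_j\|^2}{c\Delta_j}\le C\Delta_j^{-1/p_*}.$$
The intervals $(\Delta_{j+1},\Delta_j]$ are disjoint and $p_*<1$. Hence
$$\mu k\Delta_k\le U_k\le1+K\sum_{j<k}\alpha_j\delta_j\le1+K\int_0^\infty\min(\Lambda,Ct^{-1/p_*})\,dt\le C\Lambda^{1-p_*}.$$
This proves Theorem 1. By (1), it also completes Theorems 2 and 3(b). $\square$

#### A.3.3 Convergence results for regular backtracking

*Proof of Theorem 3(a).* Given $\tau>0$, call an index $1\le j<k$ *critical* if $|\zeta_j-\zeta_*|<\tau$. Let $i<j$ be consecutive critical indices, and put $Z_{ij}=\sum_{i<l<j}\zeta_l$. Then
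$$\frac{\alpha_j}{\alpha_i}=e^{\zeta_i+Z_{ij}}\,\frac{e^{\zeta_j}-1}{e^{\zeta_i}-1}.$$
If $Z_{ij}<\tau$, the right side is $\lambda_*+O(\tau)$. The left side is an integer power of $\rho$, and these powers stay a positive distance from $\lambda_*$. So we can fix $\tau=\tau(c,\rho)$ such that $Z_{ij}\ge\tau$ for every such pair.

Let $Z$ be the sum of $\zeta_j$ over all noncritical indices. There are at most $1+Z/\tau$ critical indices, so
$$\ln(A_k/A_1)\le C(1+Z).\tag{12}$$

Next, there is $\kappa_0>0$ such that
$$b\xi+a\zeta-\varphi(\xi,\zeta)_+\ge\kappa_0\zeta\qquad\text{whenever }|\zeta-\zeta_*|\ge\tau.\tag{13}$$
Indeed, if $\varphi\le0$ or $b\xi+a\zeta\ge2\ln K$, the left side is at least $a\zeta/2$. The remaining points lie in
$$\{\varphi\ge0,\ \ b\xi+a\zeta\le2\ln K,\ \ |\zeta-\zeta_*|\ge\tau\}.$$
This is a compact subset of the open quadrant, on which the left side is positive by Lemma 1(ii).

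Combining (11)–(13) gives, for some $\kappa_1\in(0,a]$,
$$A_k\Delta_k\le V_k\le C(A_k/A_1)^{a-\kappa_1}\Delta_k^{-b}.$$
By (1), $A_1\ge\rho$ and $A_k\ge\rho k$. Thus $\Delta_k\le Ck^{-p_*-\kappa_1/(1+b)}$. $\square$

*Proof of Theorem 3(c).* Put
$$p'=\frac{\ln(1+\lambda/K)}{\ln\lambda},\qquad b'=\frac K\lambda,\qquad a'=1-(1+b')p'.$$
The hypothesis says that $a'\ge0$. On $(0,1]$, the function $K(1-z)z^{b'}$ has maximum $\lambda^{a'}$, attained at $z=K/(K+\lambda)$. Hence
$$\max\{1,K(1-z)\}\le\lambda^{a'}z^{-b'}.\tag{14}$$

Split $0,\dots,k-1$ into blocks, starting a new block whenever the step-size exceeds all earlier ones. Each new record is at least $1/\rho\ge\lambda$ times the previous one. So the number $m$ of blocks satisfies $\rho\lambda^{m-1}\le A_k$.

In a block $i,\dots,j-1$, every step-size is at most $\alpha_i$, so
$$U_j-U_i\le\alpha_i\sum_{i\le l<j}(K\delta_l-\Delta_l)_+.$$
If the sum has a positive term, let $l_0$ be the index of the first one. Since $K>1$, the sum is at most
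$$K(\Delta_{l_0}-\Delta_j)-\Delta_{l_0}\le K(\Delta_i-\Delta_j)-\Delta_i.$$
As $\alpha_i\Delta_i\le h_i$, Lemma 4(iii) applies with $\Gamma=\max\{1,K(1-\Delta_j/\Delta_i)\}$. Multiplying over the blocks and using (14), we obtain
$$A_k\Delta_k\le V_0\lambda^{a'm}(\Delta_0/\Delta_k)^{b'}\le CA_k^{a'}\Delta_k^{-b'}.$$
Therefore $\Delta_k\le CA_k^{-p'}\le Ck^{-p'}$, where $C$ may also depend on $\lambda$. $\square$

#### A.3.4 Proof of Corollary 4

(a) This follows from Theorems 2, 3(a) and 3(b).

(b) Put $z=1/K<1/9$. Theorem 3(c) applies with $\lambda=10$, because
$$(1+10z)^{1+1/(10z)}\le e(1+10z)<10.$$
Equation (2) gives $1/q(4)\le1+4z/(1-4z/3)$. So the BLS exponent exceeds $\bar p=p(4)$ provided that
$$(1+10z)^{\ln4/\ln10}>1+\frac{4z}{1-4z/3}.$$
The left side is concave, the right side is convex, and they agree at $z=0$. At $z=1/9$, the left side exceeds $1.56$ and the right side is $35/23<1.53$. The inequality therefore holds on $(0,1/9]$.

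(c) Take $\lambda=1/\rho$ in Theorem 3(c). As $\rho\to0$, the ratio $(1+\lambda/K)^{1+K/\lambda}/\lambda$ tends to $1/K<1$, so the hypothesis eventually holds. The exponent $\ln(1+\lambda/K)/\ln\lambda$ tends to $1$. By Theorem 2, the ABLS exponent is at most $\bar p$ for every $\rho$. $\square$
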